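# The Optimal Window Length of the Online Kernel CUSUM: Exact Constant and Lower-Order Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online kernel CUSUM of Wei and Xie stores only the last $w$ observations. Its optimal window length $w^\star$ is the smallest $w$ for which the Expected Detection Delay (EDD) is within $\varepsilon$ of that of an oracle with unlimited memory. Their main theorem gives the order $\log\gamma$ for $w^\star$, where $\gamma$ is the required Average Run Length (ARL). We find the limit of $w^\star/\log\gamma$ for every number $N$ of reference blocks, and we identify a critical block number $N_c$. If $N<N_c$, the window must exceed the nominal delay $n$ by a constant factor. If $N>N_c$, we determine $w^\star$, as a function of the threshold, up to an additive error $O(\log\log\gamma)$. In particular,
$$w^\star=n+\sigma\sqrt{n\{2\log n-3\log\log n-\log(16\pi\alpha^2\varepsilon^2)+o(1)\}}$$
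for explicit constants $\sigma$ and $\alpha$. Similar expansions hold for every $N$ if the delay is conditioned on the reference data, or if those data are refreshed.

## 1. Introduction

An online change-point detector must react quickly to a change in the distribution of a data stream and rarely raise a false alarm. Since the stream has no end, it must also discard old data. The usual remedy is to search for the change only among the last $w$ observations. The window length then governs the cost of every update, and one would like it to be as small as the detection delay permits.

For non-parametric problems, Wei and Xie (2022) introduced the *online kernel CUSUM*. It compares the latest $B$ observations with $N$ reference blocks through the Maximum Mean Discrepancy (MMD) and maximizes over $B\le w$. They define $w^\star$ as the smallest window that loses at most $\varepsilon$ in EDD against the same rule without a window. Their Theorem 1 states that a threshold $b$ of order $\log\gamma$ meets the ARL constraint, and that $w^\star$ is then of order $\log\gamma$. More precisely, it matches $w^\star$ up to unspecified constant factors with $6n+o(1)$, where $n$ is the nominal delay defined in Section 2.2. This leaves open the constant, the excess of $w^\star$ over $n$, and the true effect of $\varepsilon$ and $N$. Table 1 summarizes the position.

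**Table 1.** Results on the length of the search window.

| Source | Procedure | Precision |
|---|---|---|
| Lai (1995, 1998) | Parametric likelihood-ratio rules | Windows of order $\log\gamma$ keep first-order optimality |
| Wei and Xie (2022) | Online kernel CUSUM | $w^\star$ up to constant factors |
| Theorem 1(i) | Online kernel CUSUM, all $N$ | $w^\star$ up to a factor $1+o(1)$ |
| Theorem 1(iii) | Online kernel CUSUM, $N>N_c$ | $w^\star$ up to an additive $O(\log\log\gamma)$, given $b$ |

We answer these questions for the same procedure and the same definition of $w^\star$. Two effects determine the answer. First, the reference blocks are reused at every step, so a rare but misleading reference sample can dominate the EDD. Balancing its probability against the delay it causes gives the leading constant and the critical number $N_c$. Second, a rule that has not stopped by time $w$ behaves afterwards like a moving sum. The time that this sum needs to reach the threshold gives the lower-order terms. We also show that no fixed multiple of $n$ suffices for all pairs of distributions, and we treat thresholds that depend on $w$, a case set aside in Remark 3 of Wei and Xie (2022).

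### 1.1. Literature

*Window-limited detection.* Lai (1995, 1998) showed that windows of order $\log\gamma$ preserve the first-order optimality of likelihood-ratio rules. Tajer and Heydari (2026) obtain first-order optimality, under a detection-probability criterion, when the window lies above the same information scale. The window of order $\sqrt{\log\gamma}$ in Xie, Moustakides and Xie (2023) plays a different role: it is used to estimate a parameter and does not limit the accumulated evidence. We know of no earlier expansion of the smallest window with a prescribed additive loss.

*Kernel change-point detection.* The online kernel CUSUM builds on the MMD (Gretton et al., 2012) and the Scan $B$-statistic (Li et al., 2019). Flynn and Yoo (2019) give a recursive alternative. Later methods replace the window by a dyadic grid (Kalinke and Gavioli-Akilagun, 2025) or by an adaptive forgetting factor (Jiang and Bodenham, 2026). Their guarantees concern other procedures and do not determine $w^\star$.

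*Moving sums and reference samples.* First passage of Gaussian moving sums was studied by Slepian (1961) and Shepp (1971); see Noonan and Zhigljavsky (2019) for its use in approximating discrete moving sums. The Brownian representation in Appendix D is classical (Mehr and McFadden, 1965). It is known for control charts that a reused reference sample can inflate the mean run length, or make it infinite (Chen, 1997; Chakraborti et al., 2004). Our large-deviation bounds use the entropy method of Csiszár (1984) and Dupuis and Ellis (1997).

## 2. Methodology

### 2.1. Preliminaries

The data take values in a Borel set $\mathcal X\subset\mathbb R^d$. The reference samples $\mathbf X=(X_i^{(l)}: i\ge1,\ 1\le l\le N)$ are i.i.d. with the pre-change law $p$. The stream $Y_1,Y_2,\dots$ is independent of $\mathbf X$. It is i.i.d. with law $p$ under $\mathbb P_\infty$, and i.i.d. with the post-change law $q$ under $\mathbb P_0$. We also write $\mathbb E^p=\mathbb E_\infty$ and $\mathbb E^q=\mathbb E_0$. Expectations average over $\mathbf X$ unless conditioning is shown.

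Let $k$ be a measurable positive semi-definite kernel with separable reproducing kernel Hilbert space $\mathcal H$. Put
$$\psi(x)=k(x,\cdot),\qquad \mu_P=\int\psi\,dP,\qquad \delta=\mu_q-\mu_p,\qquad D=\|\delta\|^2 .$$
Thus $D$ is the squared MMD and $\delta(\cdot)$ is the witness function.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The relation $f\sim g$ means $f/g\to1$. Positive constants $c,C$ may change from line to line and never depend on $b$ or $w$.

### 2.2. The Online Kernel CUSUM and Its Oracle

For $2\le B\le t$, the Scan $B$-statistic is
$$Z_B(t)=\frac{\rho}{N\sqrt{B(B-1)}}\sum_{l=1}^N\ \sum_{1\le i\ne j\le B}\big\langle \psi(Y_{t-i+1})-\psi(X_i^{(l)}),\ \psi(Y_{t-j+1})-\psi(X_j^{(l)})\big\rangle .$$
The constant $\rho>0$ normalizes the null variance; its value plays no role below. As in Algorithm 1 of Wei and Xie (2022), the reference blocks stay fixed over time. For a threshold $b$, the procedure and its oracle are
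$$T_w=\inf\Big\{t\ge2:\max_{2\le B\le w\wedge t}Z_B(t)\ge b\Big\},\qquad T_{\rm o}=\inf\Big\{t\ge2:\max_{2\le B\le t}Z_B(t)\ge b\Big\}.$$
We use the same inequality in both rules, so that $T_{\rm o}\le T_w$ and $T_{\rm o}\wedge w=T_w\wedge w$. The loss and the optimal window length are
$$\Delta(w)=\mathbb E_0[T_w]-\mathbb E_0[T_{\rm o}],\qquad w^\star=\min\{w\ge2:\Delta(w)\le\varepsilon\}.$$
The loss is non-increasing in $w$. Let $\mathcal C_\gamma=\{T:\mathbb E_\infty[T]\ge\gamma\}$, and set
$$\beta=b/\rho,\qquad n=b/(\rho D).$$
We call $n$ the *nominal delay*, because $\mathbb E_0[Z_t(t)]$ reaches $b$ at time $n+O(1)$.

## 3. Theoretical Properties

We first compute run-length exponents, then estimate the loss, and finally combine the two. Proofs are in the appendices.

### 3.1. Assumptions on Kernels

Let $v_p$ and $v_q$ be the variances of $\delta(\cdot)$ under $p$ and $q$.

- **(A1)** $k(x,x)\le K$ for all $x\in\mathcal X$.
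- **(A2)** $D>0$.
- **(A3)** $v_q>0$.

The first two follow from the assumptions of Wei and Xie (2022) and are in force throughout. We say explicitly when (A3) is used. Let $\lambda$ be the largest eigenvalue of the covariance operator of $\psi(X)$, $X\sim p$. It is positive, since otherwise $Z_B(t)$ could not be normalized.

### 3.2. Average Run Length (ARL)

For $P\in\{p,q\}$, define the convex function
$$I_P(y)=\inf\{\mathrm{KL}(P'\|P):\mu_{P'}=y\},\qquad y\in\mathcal H,$$
with $\inf\emptyset=\infty$. A *path* is a continuous map $x:[0,\infty)\to\mathcal H$ with finitely many linear pieces, $x(0)=0$, and
$$J(x)=\int_0^\infty I_p(\dot x(s))\,ds<\infty .$$
The number $J(x)$ is the large-deviation cost for the partial sums of one reference block to follow $x$. Against such references, the cost of an alarm with window $L\in(0,\infty]$ and level $a>0$ is
$$A_P(x;L,a)=\inf\big\{sI_P(y):\ 0<s\le L,\ I_P(y)<\infty,\ \|sy-x(s)\|^2\ge as\big\}.\tag{1}$$
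We call the pairs $(s,y)$ in (1) *feasible*. For a real block number $\nu>0$, let
$$\Theta_P(L;\nu)=\sup_x\{A_P(x;L,1)-\nu J(x)\}\in[0,\infty].$$
This is non-increasing in $L$ and in $\nu$. Write $\Theta_P(L)=\Theta_P(L;N)$, let $\Theta_P(L\pm)$ be its one-sided limits, and put
$$\theta=\lim_{L\to\infty}\Theta_p(L).$$

**Lemma 1 (Run-length exponents).** *Let $b\to\infty$ and $w/\beta\to L\in(0,\infty)$. For $P\in\{p,q\}$,*
$$\Theta_P(L+)\le\liminf\frac{\log\mathbb E^P[T_w]}{\beta}\le\limsup\frac{\log\mathbb E^P[T_w]}{\beta}\le\Theta_P(L-).$$
*Moreover, $\beta^{-1}\log\mathbb E_\infty[T_{\rm o}]\to\theta$, and $1/(2K)\le\theta\le1/(2\lambda)$.*

The proof is in Appendix B.

### 3.3. Expected Detection Delay (EDD)

By Lemma 1, the EDD is exponentially large as long as $\Theta_q$ is positive. We therefore define
$$\Lambda(\nu)=\inf\{L>0:\Theta_q(L;\nu)=0\},\qquad N_c=\inf\{\nu>0:\Lambda(\nu)=1/D\}.$$
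The function $\Lambda$ is non-increasing. Let $r_q$ be the infimum of the radii of balls in $\mathcal H$ that contain the support of $\psi(Y)$, $Y\sim q$.

**Lemma 2 (Critical block number).** *For all $\nu>0$, $\Lambda(\nu)\ge1/D$. Under (A3):*

*(a) $\Lambda(\nu)<\infty$ for all $\nu>0$;*

*(b) $N_c\ge v_p/v_q$;*

*(c) $N_c<\infty$ if $D<r_q^2$;*

*(d) if $q\ll p$, then $\Lambda(\nu)\ge1/r_q^2$ for all $\nu$, so that $N_c=\infty$ when $D>r_q^2$.*

The proof is in Appendix C.

For $N>N_c$, the loss is described by a Gaussian moving sum. Set
$$\sigma_Y^2=\frac{4v_q}{D^2},\qquad \sigma_X^2=\frac{4v_p}{ND^2},\qquad \sigma^2=\sigma_Y^2+\sigma_X^2,\qquad \alpha=\frac{\sigma_Y^2}{\sigma^2}.$$
By Lemma 2(b), $N>N_c$ implies $\sigma_X<\sigma_Y$. Let $W$ be a standard Brownian motion and $G$ an independent standard normal variable. Define
$$V(t)=\sigma_Y\{W(t+1)-W(t)\}+\sigma_XG,\qquad \tau(z)=\inf\{t\ge0:V(t)\ge-z\},\qquad g(z)=\mathbb E[\tau(z)].$$
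The function $g$ is non-increasing and depends only on $(\sigma_Y,\sigma_X)$.

**Lemma 3 (Mean passage time).** *Suppose that $\sigma_X<\sigma_Y$. Then:*

*(a) $\sup_{z\ge0}\mathbb E[\tau(z)^{1+\eta}]<\infty$ for some $\eta>0$;*

*(b) $g(z)\sim\alpha^{-1}(z/\sigma)^{-3}\phi(z/\sigma)$ as $z\to\infty$;*

*(c) $g(z+t)\le(1-t/4)\,g(z)$ for all large $z$ and all $t\in[0,1]$.*

**Lemma 4 (EDD loss).** *Assume (A3) and $N>N_c$. Let $b\to\infty$, and let $w$ be such that $z:=(w-n)/\sqrt w\sim\sigma\sqrt{2\log n}$. Put*
$$\zeta=\frac{\log n}{\sqrt n},\qquad e_w=\frac{\sqrt w}{z}\,e^{-z^2/(2\sigma^2)}+\frac1w .$$
*Then, for all large $b$,*
$$w\,g(z+C\zeta)-Ce_w\le\Delta(w)\le w\,g(z-C\zeta)+Ce_w.$$

These lemmas are proved in Appendices D and E.

### 3.4. Optimal Window Length

Let $b_\gamma=\inf\{b:T_{\rm o}\in\mathcal C_\gamma\}$. Every threshold $b>b_\gamma$ puts $T_{\rm o}$ and all the rules $T_w$ in $\mathcal C_\gamma$.

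**Theorem 1 (Optimal window length).** *Fix $N\ge1$ and $\varepsilon>0$. As $\gamma\to\infty$, we have $b_\gamma\sim(\rho/\theta)\log\gamma$. Choose any $b>b_\gamma$ with $b\sim b_\gamma$.*

*(i) The optimal window length satisfies*
$$\frac{w^\star}{n}\to D\Lambda(N),\qquad \frac{w^\star}{\log\gamma}\to\frac{\Lambda(N)}{\theta}.\tag{2}$$
*Both limits are finite under (A3). If $w/\beta\to L\in(0,\infty)$, there is $c>0$ such that, eventually, $\Delta(w)\ge\gamma^{c}$ when $L<\Lambda(N)$, and $\Delta(w)\le\gamma^{-c}$ when $L>\Lambda(N)$.*

*(ii) If $N<N_c$, then $\lim w^\star/n>1$.*

*(iii) Assume (A3) and $N>N_c$, and let $z_n=\inf\{z\ge0:g(z)\le\varepsilon/n\}$. Then*
$$w^\star=n+z_n\sqrt n+O(\log n),\tag{3}$$
*and consequently*
$$w^\star=n+\sigma\sqrt{n\big\{2\log n-3\log\log n-\log(16\pi\alpha^2\varepsilon^2)+o(1)\big\}}.\tag{4}$$

The proof is in Appendix F. It shows that the statements not involving $\gamma$ hold whenever $b\to\infty$. Since $\log n\sim\log\log\gamma$, the error in (3) is $O(\log\log\gamma)$.

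**Remark 1 (Effect of the tolerance).** By (4), replacing $\varepsilon$ with a smaller $\varepsilon'$ lengthens the window by $(\sigma+o(1))\sqrt{n/(2\log n)}\,\log(\varepsilon/\varepsilon')$. This amount diverges with $b$, whereas the $\varepsilon$-dependent term in the formula of Wei and Xie (2022) is $O(b^{-2})$.

Theorem 1 gives both rules the same threshold. The next result lets the window-limited rule use its own.

**Corollary 1 (Thresholds that depend on the window).** *Assume (A3). Keep the oracle threshold $b$ of Theorem 1, write $\Lambda=\Lambda(N)$, and let $w=\lceil h\log\gamma\rceil$ for a fixed $h>0$.*

*(a) If $h>\Lambda/\Theta_p(\Lambda+)$, some threshold for $T_w$ gives $T_w\in\mathcal C_\gamma$ and $\mathbb E_0[T_w]\le\mathbb E_0[T_{\rm o}]+o(1)$.*

*(b) If $h<\Lambda/\Theta_p(\Lambda-)$, then for large $\gamma$ every threshold with $T_w\in\mathcal C_\gamma$ gives $\mathbb E_0[T_w]\ge\gamma^c$.*

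When $\Theta_p$ is continuous at $\Lambda$, the exact constant under separate calibration is therefore $\Lambda/\Theta_p(\Lambda)\le\Lambda/\theta$.

The condition $N>N_c$ comes from averaging over a fixed reference sample. It disappears in two variants of the problem. Define the centered random walk
$$R_B=-\frac{2}{ND}\sum_{i=1}^B\sum_{l=1}^N\big\langle\delta,\psi(X_i^{(l)})-\mu_p\big\rangle .$$

**Theorem 2 (Conditioned and refreshed references).** *Assume (A3), fix any $N\ge1$ and $\varepsilon>0$, and let $b\to\infty$.*

*(a) Let $w^\star_{\mathbf X}=\min\{w:\mathbb E_0[T_w-T_{\rm o}\mid\mathbf X]\le\varepsilon\}$. Almost surely,*
$$w^\star_{\mathbf X}=n-R_{\lfloor n\rfloor}+\sigma_Y\sqrt{n\big\{2\log n-3\log\log n-\log(16\pi\varepsilon^2)+o(1)\big\}}.$$

*(b) Suppose that each observation is paired with $N$ new reference samples, so that $X^{(l)}_{t-i+1}$ replaces $X_i^{(l)}$ in $Z_B(t)$. Then (3) and (4) hold with $(\sigma_Y,\sigma_X)$ replaced by $(\sigma,0)$, and hence with $\alpha=1$.*

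The proof is in Appendix G.

## 4. Examples

Both examples use a Gaussian kernel. If $p\neq q$, then $\delta(\cdot)$ is real analytic, non-zero, and vanishes at infinity. Its level sets are therefore Lebesgue-null, and (A3) holds whenever $q$ has a density.

*Distributions with full support.* Let $p\ne q$ have positive densities on $\mathbb R^d$. All feature vectors have norm one, so $r_q\le1$. For any $u\in\mathcal H$ and any points $y_1,\dots,y_m$,
$$\frac1m\sum_j\|\psi(y_j)-u\|^2\ge1-\Big\|\frac1m\sum_j\psi(y_j)\Big\|^2 .$$
The right side tends to $1-1/m$ as the points move apart, so $r_q=1$. By Lemma 2, if $D<1$ then (3) and (4) hold for all sufficiently large $N$. If $D>1$, then $\lim w^\star/n\ge D$ for every $N$.

*A concentrated post-change distribution.* Take $k(x,y)=e^{-(x-y)^2}$, $p=\mathcal N(0,1)$, and $q$ uniform on $[-s,s]$ with $s\le0.1$. On that interval $\|\psi(y)-\psi(0)\|^2\le2s^2$, so $r_q^2\le 2s^2$. Also,
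$$\|\psi(0)-\mu_p\|^2=1-2/\sqrt3+1/\sqrt5>0.54^2 .$$
Lemma 2(d) gives, for every $N$,
$$\lim\frac{w^\star}{n}\ge\frac{(0.54-\sqrt2\,s)^2}{2s^2}.$$
This exceeds $7.9$ at $s=0.1$ and diverges as $s\to0$. The order $\log\gamma$ found by Wei and Xie (2022) remains correct here. However, with fixed reference blocks and the unconditional EDD, the windows $6n+o(1)$ and $7n$ used in their analysis are not sufficient.

## 5. Conclusion and Discussions

We have found the leading constant of the optimal window length for every number of reference blocks. Above the critical number, we have located the window to within $O(\log\log\gamma)$. Its excess over the nominal delay is then of order $\sqrt{n\log n}$, with a constant given by the MMD and two variances of the witness function.

Some questions remain. At $N=N_c$ we obtain only the limit (2). The expansions are stated in terms of the threshold, and $b_\gamma$ is determined only to first order. Finally, the results are asymptotic and, like $w^\star$ itself, depend on $q$. Using them for design requires a target change.

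## References

Chakraborti, S., van der Laan, P. and van de Wiel, M. A. (2004). A class of distribution-free control charts. *J. R. Statist. Soc. C*, 53, 443–462.

Chen, G. (1997). The mean and standard deviation of the run length distribution of $\bar X$ charts when control limits are estimated. *Statist. Sinica*, 7, 789–798.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12, 768–793.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Flynn, T. and Yoo, S. (2019). Change detection with the kernel cumulative sum algorithm. arXiv:1903.01661.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 723–773.

Jiang, Q. and Bodenham, D. A. (2026). Adaptive online kernel changepoint detection. arXiv:2609.22545.

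Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34, 33–58.

Lai, T. L. (1995). Sequential changepoint detection in quality control and dynamical systems. *J. R. Statist. Soc. B*, 57, 613–658.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 44, 2917–2929.

Li, S., Xie, Y., Dai, H. and Song, L. (2019). Scan $B$-statistic for kernel change-point detection. *Sequential Anal.*, 38, 503–544.

Mehr, C. B. and McFadden, J. A. (1965). Certain properties of Gaussian processes and their first-passage times. *J. R. Statist. Soc. B*, 27, 505–522.

Noonan, J. and Zhigljavsky, A. (2019). Approximations for the boundary crossing probabilities of moving sums of random variables. arXiv:1907.08201.

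Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1679–1706.

Shepp, L. A. (1971). First passage time for a particular Gaussian process. *Ann. Math. Statist.*, 42, 946–951.

Slepian, D. (1961). First passage time for a particular Gaussian process. *Ann. Math. Statist.*, 32, 610–612.

Tajer, A. and Heydari, J. (2026). Probability-maximizing change detection: finite-window optimality. arXiv:2609.02570.

Wei, S. and Xie, Y. (2022). Online kernel CUSUM for change-point detection. arXiv:2211.15070.

Xie, L., Moustakides, G. V. and Xie, Y. (2023). Window-limited CUSUM for sequential change detection. *IEEE Trans. Inform. Theory*, 69. arXiv:2206.06777.

## Appendix A. Auxiliary Results

*The statistic.* Let $S_B(t)=\sum_{i\le B}\psi(Y_{t-i+1})$ and $S_B^{(l)}=\sum_{i\le B}\psi(X_i^{(l)})$, and put
$$F_B(t)=\frac1{NB}\sum_{l=1}^N\|S_B(t)-S_B^{(l)}\|^2\in[0,4KB].$$
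Then $Z_B(t)/\rho=\sqrt{B/(B-1)}\,\{F_B(t)-f\}$, where $f\in[0,4K]$ collects the diagonal terms. Since $1\le\sqrt{B/(B-1)}\le1+1/B$,
$$|Z_B(t)/\rho-F_B(t)|\le6K.\tag{5}$$
Under $\mathbb P_0$, define
$$U_t=\frac2D\sum_{j\le t}\langle\delta,\psi(Y_j)-\mu_q\rangle,\qquad \Gamma_B(t)=B+U_t-U_{t-B}+R_B .$$
The walks $U$ and $R$ are independent. Their steps are bounded and centered, with variances $\sigma_Y^2$ and $\sigma_X^2$. Expanding the squares around $B\delta$ gives
$$\frac{F_B(t)}D=\Gamma_B(t)+\Xi_B(t),\qquad \Xi_B(t)=\frac1{NBD}\sum_l\|S_B(t)-S_B^{(l)}-B\delta\|^2\ge0.\tag{6}$$
Hence, with $c_0=6K/D$ and $t\ge2$,
$$\mathbb P_0(T_{\rm o}>t)\le\mathbb P_0(t+U_t+R_t<n+c_0).\tag{7}$$
For fixed $\eta>0$, Hoeffding's inequality bounds this by $e^{-ct}$ when $t\ge(1+\eta)n$ and $n$ is large. In particular, $\mathbb E_0[T_{\rm o}]=O(\beta)$.

*Martingales.* Let $M_j$ be an $\mathcal H$-valued martingale with $M_0=0$ and increments of norm at most $2\sqrt K$. Theorem 3.5 of Pinelis (1994) gives
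$$\mathbb P\Big(\max_{j\le m}\|M_j\|\ge r\Big)\le2e^{-r^2/(8Km)}.\tag{8}$$
Applying this on dyadic ranges of $j$ gives, uniformly over such martingales,
$$\mathbb P\big(\|M_j\|>\beta^{1/4}\sqrt j\ \text{ for some }j\le e^{\beta^2}\big)\le C\beta^2e^{-c\sqrt\beta}\to0.\tag{9}$$

*Entropy.* Let $\xi_1,\dots,\xi_m$ be i.i.d. with law $P$. Let $E$ be an event of positive probability determined by them, and put $\mathbb Q=\mathbb P(\cdot\mid E)$. Let $P_i$ be the $\mathbb Q$-conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. The chain rule gives
$$-\log\mathbb P(E)=\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_i\mathrm{KL}(P_i\|P).\tag{10}$$
The sums $\sum_{i\le j}\{\psi(\xi_i)-\mu_{P_i}\}$ form a $\mathbb Q$-martingale to which (8) and (9) apply. For arbitrary $\mathbb Q$ and $E$, the data-processing inequality gives
$$\mathbb Q(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\tag{11}$$

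*The rate function.* Pinsker's inequality gives
$$I_P(y)\ge\|y-\mu_P\|^2/(2K).\tag{12}$$
In particular, the last piece of every path has slope $\mu_p$. Let $e\in\mathcal H$ have variance at most $v$ under $P$. The Donsker–Varadhan inequality and Bernstein's bound on the moment generating function give
$$\langle e,y-\mu_P\rangle\ge r>0\quad\Longrightarrow\quad I_P(y)\ge\frac{r^2}{2v+2\sqrt K\|e\|r}.\tag{13}$$
If the variance equals $v>0$ and $|r|$ is small, consider the law with $P$-density $1+r\{e(\cdot)-\langle e,\mu_P\rangle\}/v$. Its embedding $y$ satisfies
$$\langle e,y-\mu_P\rangle=r,\qquad I_P(y)\le\{1+O(|r|)\}\,\frac{r^2}{2v}.\tag{14}$$

*Scaling.* A feasible pair has $\|sy-x(s)\|\le2\sqrt K s$, and hence
$$s\ge a/(4K).\tag{15}$$
The path $x_a(s)=a\,x(s/a)$ satisfies $J(x_a)=aJ(x)$ and $A_P(x_a;aL,a)=aA_P(x;L,1)$. Therefore
$$\sup_x\{A_P(x;L,a)-\nu J(x)\}=a\,\Theta_P(L/a;\nu).\tag{16}$$

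**Lemma 5.** *If $0<L_1<L_2<\infty$, there is $\nu\in(0,N)$ such that $\Theta_P(L_2;\nu)\le(L_2/L_1)\,\Theta_P(L_1;N)$.*

*Proof.* Put $a=L_1/L_2$, and choose $u\in(0,1)$ with $1-2u\sqrt{KL_1}\ge\sqrt a$. Let $(s,y)$ be feasible for $A_P(x;L_1,1)$, and set $y'=(1-u)y+u\mu_P$. Then $I_P(y')\le(1-u)I_P(y)$ by convexity, and
$$\|sy'-x(s)\|\ge\sqrt s-2u\sqrt Ks\ge\sqrt{as}.$$
Thus $A_P(x;L_1,a)\le(1-u)A_P(x;L_1,1)$. Take $\nu=(1-u)N$, subtract $\nu J(x)$, and apply (16). ∎

## Appendix B. Proof of Lemma 1

Let the stream have law $P$, and define
$$\Pi_m=\mathbb P\Big(\max_{2\le B\le m}Z_B(m)\ge b\ \Big|\ \mathbf X\Big).$$
Given $\mathbf X$, the alarm events of $T_w$ at times $w,2w,\dots$ are independent, each with probability $\Pi_w$. Comparison with a geometric variable gives
$$\mathbb E[T_w^{1+\eta}\mid\mathbf X]\le2(w/\Pi_w)^{1+\eta},\qquad 0\le\eta\le1.\tag{17}$$
A union bound over time gives
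$$\mathbb P(T_w\le t\mid\mathbf X)\le t\,\Pi_w,\qquad \mathbb P(T_{\rm o}\le t\mid\mathbf X)\le t\,\Pi_m,\tag{18}$$
the second for $t\le m$. The next two lemmas control $\Pi$ from each side.

**Lemma 6.** *Fix $L_0<\infty$, $\nu\in(0,N)$ and $\eta\in(0,1)$ with $(1-\eta)^2N/\nu>1+\eta$. There is $C_0$ such that, for all large $\beta$ and all $2\le w\le L_0\beta$,*
$$\big(\mathbb E^P[T_w^{1+\eta}]\big)^{1/(1+\eta)}\le Cw\exp\Big\{\frac{a\,\Theta_P(w/a;\nu)}{1-\eta}\Big\},\qquad a=(\sqrt\beta+C_0)^2 .$$

*Proof.* We may assume that $\Theta:=\Theta_P(w/a;\nu)$ is finite. Put $u_0=(a\Theta+\log2)/(1-\eta)$. Fix $u>u_0$ and suppose that $E=\{\Pi_w\le e^{-u}\}$ has positive probability.

Apply (10) to the $Nw$ reference samples, ordered first by $i$ and then by $l$, and let $P_{i,l}$ be the conditional laws. Let $x$ be the random path with slope $N^{-1}\sum_l\mu_{P_{i,l}}$ on $(i-1,i)$ for $i\le w$, and slope $\mu_p$ afterwards. By convexity,
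$$\sum_{i,l}\mathrm{KL}(P_{i,l}\|p)\ge NJ(x).$$
By (8), with $\mathbb Q$-probability at least $1-\eta$,
$$\max_{B\le w}\Big\|\frac1N\sum_lS_B^{(l)}-x(B)\Big\|\le C\sqrt\beta.\tag{19}$$

Fix references in $E$ that satisfy (19). Let $(s,y)$ be feasible for $A_P(x;w,a)$, let $P'$ be any law with $\mu_{P'}=y$, and put $B=\lfloor s\rfloor$. By (15), $\beta/(8K)\le B\le w$. Also,
$$\|By-x(B)\|\ge\sqrt{aB}-2\sqrt K .$$
If the last $B$ observations are drawn from $P'$, then by (8) we have $\|S_B(w)-By\|\le C\sqrt\beta$ with probability at least $1-\eta$. In that case, convexity of the squared norm gives
$$\sqrt{F_B(w)}\ge B^{-1/2}\Big\|S_B(w)-\frac1N\sum_lS_B^{(l)}\Big\|\ge\sqrt a-C',$$
where $C'$ does not depend on $C_0$. Take $C_0=C'+\sqrt{6K}$. Then $Z_B(w)\ge b$ by (5).

Under $P$, the event $\{Z_B(w)\ge b\}$ has conditional probability at most $e^{-u}$. So (11) yields $B\,\mathrm{KL}(P'\|P)\ge(1-\eta)u-\log2$. Taking the infimum over $P'$ and $(s,y)$, we obtain
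$$A_P(x;w,a)\ge(1-\eta)u-\log 2 .$$
By (16), this implies $\nu J(x)\ge(1-\eta)(u-u_0)$ whenever (19) holds. Now (10) gives
$$\mathbb P(\Pi_w\le e^{-u})\le\exp\{-(1-\eta)^2(N/\nu)(u-u_0)\}.$$
The rate exceeds $1+\eta$, so $\mathbb E[\Pi_w^{-(1+\eta)}]\le Ce^{(1+\eta)u_0}$. The claim follows from (17). ∎

**Lemma 7.** *Fix a path $x$, $L'\in(0,\infty]$, a finite $A\in[0,A_P(x;L',1)]$, and $\eta\in(0,1)$. Put $a=(1-\eta)\beta$ and let $2\le m\le aL'\wedge e^{\beta^2}$. There is an event $E$, determined by $\mathbf X$, such that*
$$\mathbb P(E)\ge e^{-aNJ(x)-o(\beta)},\qquad\text{and}\qquad \Pi_m\le e^{-aA+o(\beta)}\ \text{ uniformly on }E.$$

*Proof.* Let $E$ be the event that
$$\|S_B^{(l)}-x_a(B)\|\le2\beta^{1/4}\sqrt B\qquad\text{for all }l\le N,\ B\le m.$$
Consider a new measure under which the references remain independent. Give $X_i^{(l)}$ a law whose embedding is the right slope $y_i$ of $x_a$ at $i-1$, and whose divergence from $p$ is at most $I_p(y_i)+1/\beta$. On the last piece, use $p$ itself.

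Only $O(\beta)$ laws are changed, and $x_a$ has a fixed number of pieces. So the total divergence is at most $aNJ(x)+O(1)$, and the mean of $S_B^{(l)}$ is within $O(1)$ of $x_a(B)$. By (9), $E$ has probability $1-o(1)$ under the new measure. Inequality (11) gives the first claim.

Next fix references in $E$ with $\Pi_m>0$. Apply (10) to $Y_m,Y_{m-1},\dots,Y_1$ and to the event that defines $\Pi_m$. Put $\bar y_B=B^{-1}\sum_{i\le B}\mu_{P_i}$. By (9), with $\mathbb Q$-probability $1-o(1)$,
$$\|S_B(m)-B\bar y_B\|\le\beta^{1/4}\sqrt B\qquad\text{for all }B\le m.$$
Under $\mathbb Q$, some $B\le m$ has $Z_B(m)\ge b$. By (5), some $l$ then has $\|S_B(m)-S_B^{(l)}\|^2\ge B(\beta-6K)$. For this $B$ and large $\beta$,
$$\|B\bar y_B-x_a(B)\|\ge\sqrt B\,\big(\sqrt{\beta-6K}-3\beta^{1/4}\big)\ge\sqrt{aB}.$$
Thus, with $\mathbb Q$-probability $1-o(1)$,
$$\sum_i\mathrm{KL}(P_i\|P)\ge B\,I_P(\bar y_B)\ge A_P(x_a;aL',a)\ge aA.$$
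The second claim follows from (10). ∎

*Proof of Lemma 1.*

*Step 1: upper bounds.* Take $L_1<L_2<L$ and $\nu$ as in Lemma 5. In Lemma 6 we have $w/a\to L>L_2$. So, for all small $\eta$,
$$\limsup\beta^{-1}\log\mathbb E^P[T_w]\le\frac{L_2\,\Theta_P(L_1)}{L_1(1-\eta)}.$$
Let $\eta\to0$ and then $L_1\uparrow L$. Since $T_{\rm o}\le T_w$, letting $L\to\infty$ also gives $\limsup\beta^{-1}\log\mathbb E_\infty[T_{\rm o}]\le\theta$.

*Step 2: lower bounds.* If $\Pi_w\le\bar\Pi$, then (18) with $t=\lfloor1/(2\bar\Pi)\rfloor$ gives $\mathbb E[T_w\mid\mathbf X]\ge1/(4\bar\Pi)$. Apply Lemma 7 with $m=w$ and $(1-\eta)L'>L$. This gives
$$\liminf\beta^{-1}\log\mathbb E^P[T_w]\ge(1-\eta)\{A-NJ(x)\}.$$
Let $\eta\to0$, optimize over $A$ and $x$, and let $L'\downarrow L$. The same argument with $L'=\infty$ and $m=\lfloor e^{\beta^2}\rfloor$ gives
$$\liminf\beta^{-1}\log\mathbb E_\infty[T_{\rm o}]\ge\Theta_p(\infty).$$

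*Step 3: bounds on $\theta$.* The path $x(s)=s\mu_p$ and (12) give $\theta\ge1/(2K)$. For any path $x$, write $\tilde x(s)=x(s)-s\mu_p$. Let $e$ be a unit eigenvector for $\lambda$. Use (14) with $r=\pm L^{-1/2}$, choosing the sign opposite to that of $\langle e,\tilde x(L)\rangle$. The resulting pair $(L,y)$ is feasible. Hence, uniformly in $x$,
$$A_p(x;L,1)\le1/(2\lambda)+o(1)\qquad(L\to\infty).\tag{20}$$
In particular, $\theta\le1/(2\lambda)$.

*Step 4: $\Theta_p(\infty)\ge\theta$.* For large $L$, choose $x$ with $A_p(x;L,1)-NJ(x)\ge\theta-1/L$. By (20), $J(x)=O(1)$. Hardy's inequality and (12) give
$$\int_0^\infty\frac{\|\tilde x(s)\|^2}{s^2}\,ds\le4\int_0^\infty\|\dot x(s)-\mu_p\|^2ds\le8KJ(x).$$
So some $s_0\in[\sqrt L,L]$ has $\|\tilde x(s_0)\|^2/s_0=O(1/\log L)$. Let $x'$ equal $x$ on $[0,s_0]$ and have slope $\mu_p$ afterwards. Then $J(x')\le J(x)$.

Consider a feasible pair for $A_p(x';\infty,1)$. If $s\le s_0$, its cost is at least $A_p(x;L,1)$. If $s>s_0$, then $\|y-\mu_p\|\ge(1-o(1))/\sqrt s$. By (13) with $v=\lambda$ and $e$ the direction of $y-\mu_p$, its cost is at least $1/(2\lambda)-o(1)$. In view of (20),
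$$A_p(x';\infty,1)\ge A_p(x;L,1)-o(1).$$
Letting $L\to\infty$ completes the proof. ∎

## Appendix C. Proof of Lemma 2

By (16), $\Theta_q(1/a;\nu)=0$ if and only if
$$A_q(x;1,a)\le\nu J(x)\quad\text{for every path }x.\tag{21}$$
If $a>D$ and $x(s)=s\mu_p$, every feasible pair has $\|y-\mu_q\|\ge\sqrt a-\sqrt D$. By (12) and (15), $A_q(x;1,a)>0=J(x)$. Hence $\Lambda(\nu)\ge1/D$.

We use two further facts. First, (12) and Jensen's inequality give $\|x(1)-\mu_p\|^2\le2KJ(x)$. Second, for each $a<r_q^2$ there is $C_a<\infty$ such that
$$\text{every }u\in\mathcal H\text{ has some }y\text{ with }\|y-u\|^2\ge a\text{ and }I_q(y)\le C_a.\tag{22}$$
To see this, take $\sqrt a<r<r_q$. The closed balls of radius $r$ centered on the support of $\psi(Y)$ have empty intersection. By weak compactness, finitely many of them already do. Replace each of these centers by the embedding of $q$ conditioned on $\psi(Y)$ lying within $r-\sqrt a$ of it. These finitely many points have finite $I_q$, and (22) follows.

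(a) By (A3), $r_q>0$. Fix $a_0\in(0,r_q^2)$ and let $a\le a_0\wedge(D/4)$. Using (22) with $s=a/a_0$ and $u=x(s)/s$ gives $A_q(x;1,a)\le C_{a_0}a/a_0$. If $J(x)\le D/(8K)$, the pair $(1,\mu_q)$ is feasible, so $A_q(x;1,a)=0$. Thus (21) holds for small $a$.

(b) Let $0<\nu<v_p/v_q$ and let $r>0$ be small. Let $u$ be the point given by (14) for $P=p$ and $e=\delta$. Let $x$ have slope $u$ on $[0,1]$ and slope $\mu_p$ afterwards. Then
$$J(x)\le\{1+O(r)\}\,r^2/(2v_p),\qquad \|u-\mu_p\|=O(r).$$
Put $a=D-r^2$, and consider a feasible pair for $A_q(x;1,a)$ of cost at most $r^2/v_q$. By (12) and (15), $\|y-\mu_q\|=O(r)$. Therefore
$$\frac{D-r^2}{s}\le\|y-u\|^2=D+2\langle\delta,y-\mu_q\rangle-2r+O(r^2).$$
Since $s\le1$, this forces $s\ge1-O(r)$ and $\langle\delta,y-\mu_q\rangle\ge r-O(r^2)$. By (13),
$$A_q(x;1,a)\ge\{1-O(r)\}\,r^2/(2v_q)>\nu J(x).$$
So (21) fails and $\Lambda(\nu)\ge1/a>1/D$.

(c) By (22), $A_q(x;1,D)\le C_D$ for all $x$. If $J(x)$ is below a small fixed constant, apply (14) with $P=q$, $e=\delta$ and $r=\sqrt{2KDJ(x)}$. Then $\langle\delta,y-x(1)\rangle\ge D$, so $(1,y)$ is feasible, with cost at most $2KDJ(x)/v_q$. Hence (21) holds with $a=D$ for large $\nu$.

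(d) Let $a>r_q^2$, and take a ball of radius less than $\sqrt a$ that contains the support of $\psi(Y)$. Project its center onto the closed convex hull of that support; this increases no distance to the support. Since $q\ll p$, each support point is a limit of embeddings of $p$ conditioned on small balls. By convexity, the projected center is a limit of points with finite $I_p$.

So there is $u$ with $I_p(u)<\infty$ such that the support lies in a closed ball around $u$ of radius less than $\sqrt a$. Every $y$ with $I_q(y)<\infty$ lies in this ball. A path with slope $u$ on $[0,1]$ therefore has no feasible pair for $A_q(x;1,a)$, and (21) fails for every $\nu$. ∎

## Appendix D. Proof of Lemma 3

(a) Put $G_z=(z+\sigma_XG)/\sigma_Y$. Given $G$, the variables $V(0),V(1),\dots$ are independent, and each is at least $-z$ with probability $\Phi(G_z)$. Also $1/\Phi(-u)\le C(1+u)e^{u^2/2}$ for $u\ge0$. So, for $z\ge0$ and $\eta\le1$,
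$$\mathbb E[\tau(z)^{1+\eta}]\le2\,\mathbb E\big[\Phi(-\sigma_X|G|/\sigma_Y)^{-(1+\eta)}\big],$$
and this is finite when $(1+\eta)\sigma_X^2<\sigma_Y^2$.

(b) Write $g=g_1+g_2$, with $g_1(z)=\mathbb E[\tau(z)\wedge1]$ and $g_2(z)=\mathbb E[(\tau(z)-1)^+]$. Put $\xi=z/\sigma$.

On $[0,1]$, the process $V/\sigma$ has covariance $1-\alpha|t-t'|$. Comparing covariances shows that it has the law of $V_0(\alpha t)$, where
$$V_0(t)=(1-t)G_0+(2-t)\,W_0\big(t/(2-t)\big).$$
Here $G_0$ is standard normal and $W_0$ is an independent Brownian motion.

If $G_0\ge-\xi$, the passage time is zero. Otherwise write $G_0=-(\xi+u)$ with $u>0$, and substitute $t=2v/(1+v)$. Then
$$V_0(t)\ge-\xi\quad\Longleftrightarrow\quad W_0(v)+(\xi+u/2)\,v\ge u/2.$$
The first such $v$, say $\Upsilon_{\xi,u}$, is inverse Gaussian with mean $u/(2\xi+u)$ and variance $(u/2)/(\xi+u/2)^3$. With $H(v)=\min\{2v/(1+v),\alpha\}$, we obtain
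$$g_1(z)=\frac1\alpha\int_0^\infty\phi(\xi+u)\,\mathbb E[H(\Upsilon_{\xi,u})]\,du.\tag{23}$$
Since $|H(v)-2v|\le Cv^2$, we have, uniformly in $u$,
$$\mathbb E[H(\Upsilon_{\xi,u})]=u/\xi+O(u^2/\xi^2+u/\xi^3).$$
Moreover $\int_0^\infty u^j\phi(\xi+u)\,du\sim j!\,\phi(\xi)/\xi^{j+1}$. Hence $g_1(z)\sim\phi(\xi)/(\alpha\xi^3)$.

The conditional independence used in (a) gives
$$g_2(z)\le\mathbb E\big[\{1-\Phi(G_z)\}^2/\Phi(G_z)\big].$$
The event $\{G_z\ge0\}$ contributes at most
$$2\,\mathbb P\big(V(0)+V(1)<-2z\big)\le2\exp\{-z^2/(\sigma_Y^2+2\sigma_X^2)\}.$$
The event $\{G_z<0\}$ is empty if $\sigma_X=0$. Otherwise, since $\sigma_X<\sigma_Y$, it contributes at most
$$C\int_0^\infty(1+u)\exp\Big\{\frac{u^2}2-\frac{(z+\sigma_Yu)^2}{2\sigma_X^2}\Big\}du\le Ce^{-z^2/(2\sigma_X^2)}.$$
Both terms are $o(g_1(z))$, which proves (b).

(c) The variable $\Upsilon_{\xi,u}$ decreases pathwise in $\xi$, and $\phi(\xi+s+u)\le e^{-\xi s}\phi(\xi+u)$ for $s\ge0$. So (23) gives $g_1(z+t)\le e^{-t}g_1(z)$ for $z\ge\sigma^2$. The function $g_2$ is non-increasing, and $g_1\ge g/2$ for large $z$. Therefore
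$$g(z)-g(z+t)\ge(1-e^{-t})\,g_1(z)\ge t\,g(z)/4 .\qquad∎$$

## Appendix E. Proof of Lemma 4

Since $T_w\wedge w=T_{\rm o}\wedge w$,
$$\Delta(w)=\mathbb E_0[(T_w-w)^+]-\mathbb E_0[(T_{\rm o}-w)^+].\tag{24}$$
Note that $w\sim n$.

*Step 1: the oracle term.* Put $s=z/(\sigma^2\sqrt w)$, so that $ws^3\to0$. By (7) and Chernoff's bound,
$$\mathbb P_0(T_{\rm o}>t)\le\exp\{s(n+c_0-t)+t(s^2\sigma^2/2+Cs^3)\}.$$
At $t=w$ the exponent is $-z^2/(2\sigma^2)+o(1)$. It decreases by at least $s/2$ with each further step. Summing over $t\ge w$ gives $\mathbb E_0[(T_{\rm o}-w)^+]\le Ce_w$.

*Step 2: moments.* As $N>N_c$, some $\nu<N$ has $\Lambda(\nu)=1/D$. In Lemma 6 we have $a/D=n+O(\sqrt n)$, whereas $(w-n)/\sqrt n\to\infty$. So $w/a>1/D$ and $\Theta_q(w/a;\nu)=0$. Together with Lemma 3(a), this gives $\eta>0$ such that
$$\mathbb E_0[T_w^{1+\eta}]+\sup_{z'\ge0}\mathbb E[\{w\tau(z')\}^{1+\eta}]\le Cw^{1+\eta}.\tag{25}$$

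*Step 3: coupling.* We use the theorem of Komlós, Major and Tusnády (1976). A random walk $\Sigma_j$ with i.i.d. bounded centered steps can be coupled with a Brownian motion $\tilde W$ of the same variance so that
$$\mathbb P\Big(\max_{j\le m}|\Sigma_j-\tilde W(j)|>C\log m+u\Big)\le Ce^{-cu}\qquad\text{for all }m\ge1,\ u\ge0.$$
Apply it separately to $U$ and $R$, and rescale time by $w$. This produces independent $W$ and $G$, with $W$ independent of $\mathbf X$.

Fix a large integer $m$ and put $t_{\max}=w^m+2w$. We claim that, for $\ell=C\log w$, the following hold outside an event of probability $O(w^{-m})$:

1. $\big|\max_{2\le B\le t\wedge w}Z_B(t)/(\rho D)-\Gamma_{t\wedge w}(t)\big|\le\ell$ for all integers $t\in[2,t_{\max}]$.
2. $\Gamma_t(t)\le\Gamma_w(w)+\ell$ for all integers $t\le w$.
3. $|U_{\lceil t\rceil}-\sigma_Y\sqrt w\,W(t/w)|\le\ell$ for all real $t\in[0,t_{\max}]$.
4. $|R_w-\sigma_X\sqrt w\,G|\le\ell$.

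Indeed, (8) gives $\mathbb P_0(\Xi_B(t)>u)\le2Ne^{-cu}$. Both $B\mapsto\Gamma_B(t)$ and $t\mapsto\Gamma_t(t)$ are random walks with bounded steps of mean one. By Hoeffding's inequality, such a walk falls by more than $u$ between two given indices with probability at most $e^{-cu}$. A union bound over polynomially many indices, with (5) and (6), proves properties 1 and 2. Properties 3 and 4 follow from the coupling and the Gaussian tail of Brownian oscillations over unit intervals. None of the four properties involves $b$.

*Step 4: comparison.* Assume properties 1–4, and put $z_\pm=z\pm5\ell/\sqrt w$. For real $s\in[0,w^m]$,
$$\big|\Gamma_w(w+\lceil s\rceil)-w-\sqrt w\,V(s/w)\big|\le3\ell.$$
This has three consequences.

- If $V(s/w)\ge-z_-$, the detection statistic at time $w+\lceil s\rceil$ is at least $b$.
- An alarm at a time $t\in(w,w+w^m]$ forces $V((t-w)/w)\ge-z_+$.
- An alarm at a time $t\le w$ forces $\Gamma_w(w)\ge n-2\ell$, and hence $V(0)\ge-z_+$.

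Therefore
$$w\tau(z_+)\wedge w^m\ \le\ (T_w-w)^+\wedge w^m\ \le\ w\tau(z_-)+\mathbf 1\{V(0)<-z_-\}.$$

Now take expectations. By (25) and Hölder's inequality, the exceptional event contributes $O(w^{1-m\eta/(1+\eta)})$. By (25) again, removing the truncation contributes $O(w^{1+\eta-m\eta})$. Both are $O(1/w)$ when $m$ is large enough. Finally,
$$\mathbb P(V(0)<-z_-)\le Ce^{-z^2/(2\sigma^2)}\le Ce_w .$$
Hence
$$w\,g(z_+)-Ce_w\le\mathbb E_0[(T_w-w)^+]\le w\,g(z_-)+Ce_w.$$
Combining this with (24) and Step 1 proves the lemma. ∎

## Appendix F. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The oracle ARL is non-decreasing in $b$, so Lemma 1 gives $b_\gamma\sim(\rho/\theta)\log\gamma$. Thus $\beta\sim(\log\gamma)/\theta$.

(i) Let $w/\beta\to L$. If $L<\Lambda(N)$, then $\Theta_q(L+)>0$. Lemma 1 and $\mathbb E_0[T_{\rm o}]=O(\beta)$ give $\Delta(w)\ge e^{c\beta}$.

If $L>\Lambda(N)$, choose $\Lambda(N)<L_1<L_2<L$. Lemma 5 gives $\nu<N$ with $\Theta_q(L_2;\nu)=0$. Lemma 6 then gives $\mathbb E_0[T_w^{1+\eta}]\le Cw^{1+\eta}$ for some $\eta>0$. Since $L>1/D$, inequality (7) gives
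$$\mathbb P_0(T_w>w)=\mathbb P_0(T_{\rm o}>w)\le e^{-c\beta}.$$
By (24) and Hölder's inequality, $\Delta(w)\le e^{-c'\beta}$. As $\Delta$ is non-increasing, $w^\star/\beta\to\Lambda(N)$. This is (2), and Lemma 2(a) gives finiteness.

(ii) If $N<N_c$, then $\Lambda(N)\ne1/D$. So $D\Lambda(N)>1$ by Lemma 2.

(iii) By definition, $g\le\varepsilon/n$ to the right of $z_n$, and $g>\varepsilon/n$ to its left. Lemma 3(b) shows that $z_n\to\infty$ and $z_n=O(\sqrt{\log n})$. Applying it at $z_n\pm1/n$, we find that $\xi=z_n/\sigma$ satisfies
$$\frac{\phi(\xi)}{\alpha\,\xi^3}\sim\frac\varepsilon n.\tag{26}$$
Taking logarithms gives first $\xi^2\sim2\log n$, and then
$$\xi^2=2\log n-3\log\log n-\log(16\pi\alpha^2\varepsilon^2)+o(1).\tag{27}$$

Let $w_\pm=\lceil n+z_n\sqrt n\pm C_1\log n\rceil$. In what follows $n$ is large, and implied constants do not depend on $C_1$. We have
$$\frac{w_\pm-n}{\sqrt{w_\pm}}=z_n\pm C_1\zeta+O(\zeta),\qquad \frac{w_\pm}n=1+o(\zeta),\qquad e_{w_\pm}=O(\zeta),$$
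the last by (26). Take $C_1$ large and put $t=C_1\zeta/4$. Lemma 4 and Lemma 3(c) give
$$\Delta(w_+)\le w_+\,g(z_n+2t)+O(\zeta)\le\varepsilon(1-t/4)+O(\zeta),$$
$$\Delta(w_-)\ge w_-\,g(z_n-2t)-O(\zeta)\ge\varepsilon(1+t/4)-O(\zeta).$$
For $C_1$ large enough, $\Delta(w_+)<\varepsilon<\Delta(w_-)$. Hence $w_-<w^\star\le w_+$, which is (3). Since $\log n=o(\sqrt{n/\log n})$, equation (4) follows from (3) and (27). ∎

*Proof of Corollary 1.* (a) Choose $L>\Lambda$ with $h\,\Theta_p(L+)>L$, and give $T_w$ the threshold $b'=b\wedge(\rho w/L)$. Each of the two candidate thresholds meets the ARL constraint for large $\gamma$: the first because $T_w\ge T_{\rm o}$, and the second by Lemma 1. We have $w\ge Lb'/\rho$. By the proof of Theorem 1(i), the EDD of $T_w$ exceeds that of the oracle with threshold $b'$ by $o(1)$. That oracle stops no later than the oracle with threshold $b$.

(b) Choose $L<\Lambda$ with $h\,\Theta_p(L-)<L$. By Lemma 1, for large $\gamma$ the threshold $\rho w/L$ gives an ARL below $\gamma$ and an EDD of at least $\gamma^c$. Every admissible threshold is larger, and the EDD is non-decreasing in the threshold. ∎

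## Appendix G. Proof of Theorem 2

(a) By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$|R_t-R_j|\le C\sqrt{(t-j)\log t}\qquad\text{for all large }t\text{ and all }0\le j\le t.\tag{28}$$
We repeat Appendix E conditionally on $\mathbf X$. Define $V$, $g$, $\sigma$ and $z_n$ with $\sigma_X=0$, and take
$$z=(w+R_w-n)/\sqrt w\sim\sigma_Y\sqrt{2\log n}.$$

- *Step 1.* By (28), $t+R_t\ge w+R_w+(t-w)/2-C\log w$ for all $t\ge w$. Apply Chernoff's bound to $U_t$ alone. Since $s\log w\to0$, it gives $\mathbb P_0(T_{\rm o}>t\mid\mathbf X)\le C\exp\{-z^2/(2\sigma_Y^2)-s(t-w)/4\}$. The sum over $t\ge w$ is again $O(e_w)$.
- *Step 2.* By (5) and (6), $\Pi_w\ge\mathbb P_0(U_w\ge c_0-z\sqrt w)\ge1/2$. So (17) gives the conditional form of (25), for every $N$.
- *Step 3.* Property 4 is not needed. By Markov's inequality and the Borel–Cantelli lemma, almost surely, properties 1–3 fail with conditional probability at most $w^{2-m}$ for all large $w$.
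- *Step 4.* Replace the centering term $w$ by $w+R_w$, and enlarge $m$ if necessary.

Thus Lemma 4 holds almost surely for the conditional loss. Now take
$$w_\pm=\big\lceil n-R_{\lfloor n\rfloor}+z_n\sqrt n\pm n^{1/3}\big\rceil.$$
By (28), $w_\pm-n=O(\sqrt{n\log n})$ and $R_{w_\pm}-R_{\lfloor n\rfloor}=o(n^{1/3})$. The corresponding values of $z$ are $z_n\pm(1+o(1))n^{-1/6}$. Since $\zeta=o(n^{-1/6})$, the argument for Theorem 1(iii) gives $w_-<w^\star_{\mathbf X}\le w_+$. The claim follows from (27) with $\alpha=1$, because $n^{1/3}=o(\sqrt{n/\log n})$.

(b) With refreshed references, (5) and (6) hold with
$$\Gamma_B(t)=B+\tilde U_t-\tilde U_{t-B},\qquad \tilde U=U+R.$$
The walk $\tilde U$ has step variance $\sigma^2$. The alarm events at times $w,2w,\dots$ are now independent. For the windows in Lemma 4, each has probability at least $\mathbb P_0(\tilde U_w\ge c_0-z\sqrt w)\ge1/2$. This gives (25) for every $N$. Steps 1, 3 and 4 of Appendix E apply with $(U,R)$ replaced by $(\tilde U,0)$. The proof of Theorem 1(iii) then gives (3) and (4). ∎
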